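\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Bias Correction and Minimax Rates for a Power-Law\\
Differential Equation Observed Once per Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holte's bias-corrected least squares method for differential equations treats each
observation separately, so it can be used when every observation comes from a different
unit. We ask whether the rate $n^{-1/2}$ survives when the vector field has no exact bias
correction. Sampling times are dense, errors are additive and normal with known variance,
and initial states have an unknown, compactly supported distribution. For identifiable
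rational systems that are linear in the parameters, it does. For $dX/dt=X(r-\beta X^\theta)$,
with $r$ and $\theta>0$ known and with $\beta$ and $X(0)$ in compact subintervals of
$(0,\infty)$, the minimax risk for $\beta$ has order $n^{-1/2}$ if and only if $\theta$ is
rational. For every irrational $\theta$ that is not a Liouville number, the risk is
$n^{-1/2}\exp\{\Theta((\log n)^{1/3}(\log\log n)^{2/3})\}$.
\end{abstract}

\section{Introduction}

In many experiments described by ordinary differential equations (ODEs), a unit can be
measured only once. A reaction vial is quenched before it is assayed, a culture is
harvested, or a cell is lysed. The time course is then assembled from different units, which
share their rate constants but not their initial states. The mean of such data need not
solve the ODE. If $dX/dt=-\beta X^2$, for example, the mean has derivative
$-\beta\{(EX)^2+\operatorname{var}X\}$.

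Direct estimation of rate constants by integration and linear regression goes back to
Himmelblau, Jones and Bischoff \cite{HJB}. Most of the later theory smooths the data and
then evaluates the vector field on the smoothed curve \cite{LW,GK,DK}. This gives
$\sqrt n$-consistent estimators when all observations lie on one solution \cite{GK,DK}. When
initial states vary, a smoother recovers only the mean curve, and that theory does not
apply.

The bias-corrected least squares (BCLS) method of Holte \cite{Holte} does no smoothing. It
replaces each nonlinear term $h(X)$ by a function $h^\star(Y)$ of a single observation whose
expectation is $h(X)$. Holte considers one solution, but the resulting regression equation
can be averaged over initial states. Its validity therefore rests on the existence of
$h^\star$. Although \cite{Holte} states that a correction always exists, the two general
formulas given there contain the unknown mean. With additive normal errors only entire
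functions have unbiased estimators \cite{Stef}. This excludes saturating terms and
non-integer powers.

Several lines of work are related. Ruzayqat, Bortz and Duki\'c \cite{RBD} use exact
corrections for polynomial and trigonometric terms along one stochastic trajectory, and
require shrinking noise for general terms. Butucea and Taupin \cite{BT} remove poles by
weighting in errors-in-variables regression, and obtain slower upper bounds when weighting
does not make the regression function smooth enough. Moment equations have been used for
population snapshots with rational reaction rates \cite{LBT}, with a known initial
distribution \cite{WJ}, and with error-free samples from the marginal distributions
\cite{NM}. In other mixture models it is known that the information for a parameter can
vanish \cite{Ish,Cham}, and Bonhomme \cite{Bon} gives a general theory of moment conditions
that are free of the mixing distribution. We know of no earlier minimax rate for the
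parameter of a nonlinear ODE when each unit is measured once, with error, and the initial
distribution is unknown.

Here we determine how much accuracy is lost, in two classes of models, when $h^\star$ does
not exist. Throughout, sampling is dense, errors are additive and normal with known variance,
and the initial distribution has compact support. Section 2 shows that the rate $n^{-1/2}$ is
retained for identifiable rational systems that are linear in the parameters. The main result
is in Section 3. It concerns the coefficient $\beta$ in $dX/dt=X(r-\beta X^\theta)$ on
$X>0$, with $r$ and $\theta>0$ known. A closed-form estimator attains $n^{-1/2}$ when
$\theta$ is rational, and no estimator does so uniformly when $\theta$ is irrational. The
loss is always smaller than any power of $n$. Except at Liouville numbers, we find the exact
order of its logarithm. Diophantine approximation also governs the risk in boxcar
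deconvolution \cite{JR}, where the rational case is the unfavorable one. Proofs are given in
the appendix.

\section{Bias-Corrected Least Squares with One Measurement per Unit}

\subsection{Mathematical and Statistical Model}

We make the following assumptions.
\begin{itemize}
\item[(A.1)] \emph{Dynamics.} The state of unit $i=1,\dots,n$ satisfies
\begin{equation}\label{ode}
\frac{dX_i}{dt}=h_0(X_i)+\sum_{k=1}^m\beta_kh_k(X_i),\qquad X_i(0)=\xi_i ,
\end{equation}
where the $h_k$ are known smooth vector fields on an open set $\Omega\subset\mathbb R^d$.
The $\xi_i$ are independent with a common unknown distribution $Q$. Solutions starting in
the support of $Q$ remain in one compact subset of $\Omega$ for $0\le t\le T$.
\item[(A.2)] \emph{Errors.} We observe only $Y_i=X_i(t_i)+\epsilon_i$. The $\epsilon_i$ are
$N(0,\sigma^2I)$, independent of each other and of the $\xi_i$, and $\sigma>0$ is known.
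\item[(A.3)] \emph{Sampling.} The times $0=t_0<t_1<\dots<t_n=T$ are deterministic, and
$\Delta_i=t_i-t_{i-1}\le C_0/n$ for a fixed $C_0$.
\end{itemize}
When $Q$ is a point mass, this is the model of \cite{Holte} with normal errors.

A polynomial $g$ has the standard correction $g^\star(y)=E\,g(y+\ii\epsilon)$, where
$\ii^2=-1$. It satisfies $E\,g^\star(x+\epsilon)=g(x)$ \cite{Stef}. In one dimension the
correction of $x^k$ is a scaled Hermite polynomial, which we denote by $H_k$.

\subsection{Estimation Algorithm for Rational Systems}

Suppose that $D$ is a polynomial without zeros in $\Omega$ and that every $Dh_k$ is
polynomial. We transform the state before integrating, as Holte does with the logarithm in
her logistic example. The transformation clears denominators, like the weights in
\cite[Example 4]{BT}. For multi-indices with $|\alpha|\le L$, put
\[
\phi_\alpha(x)=D(x)^2x^\alpha,\qquad g_{\alpha k}=\nabla\phi_\alpha\cdot h_k,\qquad
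Z_{\alpha k}(t_i)=\sum_{l\le i}g_{\alpha k}^\star(Y_l)\Delta_l .
\]
Each $g_{\alpha k}$ is a polynomial, so these covariates are well defined. Estimate $\beta$
and intercepts $b_\alpha$ by minimizing the linear least squares criterion
\begin{equation}\label{bcls}
\sum_{|\alpha|\le L}\sum_{i=1}^n\Delta_i\Big\{\phi_\alpha^\star(Y_i)-Z_{\alpha0}(t_i)
-b_\alpha-\sum_{k=1}^m\beta_kZ_{\alpha k}(t_i)\Big\}^2 .
\end{equation}

\begin{theorem}\label{rat}
Let the system be rational as above and satisfy (A.1)--(A.3). Suppose that no other
parameter value produces, from the same $Q$, the same distribution of $X(t)$ for every
$t\in[0,T]$. Then there is an $L_0$, depending on the system, $\beta$ and $Q$, such that for
each fixed $L\ge L_0$ the minimizer of \eqref{bcls} satisfies
$\widehat\beta-\beta=O_p(n^{-1/2})$.
\end{theorem}

Poles therefore have no effect on the rate. The next section shows that branch points can.

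\section{A Single Compartment with a Power Nonlinearity}

\subsection{The Model and Its Unbiased Estimating Functions}

Consider
\begin{equation}\label{pow}
\frac{dX}{dt}=X(r-\beta X^\theta),
\end{equation}
where $r\in\mathbb R$ and $\theta>0$ are known. For $r=0$ this is a reaction of order
$1+\theta$ with rate constant $\beta$. For $r>0$ it is theta-logistic growth, and $\theta=1$
gives the logistic equation used in \cite{Holte}. Fix $0<\beta_-<\beta_+$ and
$0<\xi_-<\xi_+$. The minimax risk is
\[
\Rn=\inf_{\widehat\beta}\ \sup_{\beta,Q}E|\widehat\beta-\beta|,
\]
where $\beta\in[\beta_-,\beta_+]$, $Q$ is any distribution on $[\xi_-,\xi_+]$, and the
infimum is over all estimators. Positive constants $c$ and $C$ may change from line to line.
They depend only on these two intervals and on $r,\theta,\sigma,T,C_0$.

Put $a=1/\theta$ and $\tau(t)=\theta\int_0^te^{r\theta u}du$. The solution of \eqref{pow} is
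$X(t)=e^{rt}\{\xi^{-\theta}+\beta\tau(t)\}^{-a}$. We replace $(t,\beta,\xi)$ by
$(s,\eta,z)$, where
\[
s(t)=1-\frac{2\tau(t)}{\tau(T)},\qquad \eta=-a\log\frac{\beta\tau(T)}4,\qquad
\cosh z=1+\frac{2\xi^{-\theta}}{\beta\tau(T)},\quad z>0 .
\]
Then $s\in[-1,1]$, $\eta$ ranges over an interval $[\eta_-,\eta_+]$, and $z$ lies in a fixed
interval $[z_-,z_+]\subset(0,\infty)$. Errors in $\eta$ and in $\beta$ are comparable. The
solution becomes
\begin{equation}\label{sol}
X(t)=e^{rt+\eta}\psi(s(t),z),\qquad \psi(s,z)=e^{-az}(1-2se^{-z}+e^{-2z})^{-a}.
\end{equation}
If $s=\cos\vartheta$, the quadratic factors as
$(1-e^{\ii\vartheta-z})(1-e^{-\ii\vartheta-z})$. Hence $\psi(s,\cdot)$ extends
holomorphically to $\re z>0$. It is bounded, uniformly in $s$, on each closed half-plane
contained in this region, and
\begin{equation}\label{mono}
\psi(s,z-2\pi\ii m)=\zeta^m\psi(s,z),\qquad \zeta=e^{2\pi\ii a},\quad m\in\mathbb Z .
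\end{equation}
Thus analytic continuation in the initial state has the same effect as multiplying the
parameter $e^\eta$ by $\zeta$. For irrational $\theta$ this rules out exact bias correction,
whatever transformation of the state or weighting in time is used.

\begin{proposition}\label{none}
Let $\theta$ be irrational and $\Lambda$ a finite measure on $[0,T]$. Let $U(t,y)$ be
measurable, with $\int E|U(t,x+\epsilon)|\Lambda(dt)<\infty$ for every real $x$. If
\[
\int E\,U\{t,X(t;\beta,\xi)+\epsilon\}\,\Lambda(dt)=0
\]
for one $\beta>0$ and all $\xi$ in an open interval, then it holds for all $\beta,\xi>0$.
\end{proposition}

\subsection{Estimation Algorithm}

We use only integer powers of the state, since these can be corrected exactly. Let
$P_j^{(\nu)}$ be the Gegenbauer polynomials, defined by
$(1-2su+u^2)^{-\nu}=\sum_jP_j^{(\nu)}(s)u^j$. They are orthogonal on $[-1,1]$ for the weight
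$(1-s^2)^{\nu-1/2}$, with squared norms
\begin{equation}\label{norm}
\rho_j^{(\nu)}=\frac{\nu}{j+\nu}\binom{j+2\nu-1}{j}\int_{-1}^1(1-s^2)^{\nu-1/2}ds ;
\end{equation}
see \cite[Section 4.7]{Sz}. For integers $k\ge k_0=\lceil\theta\rceil$ and $j\ge0$, define
\[
w_{kj}(s)=\frac{P_j^{(ka)}(s)(1-s^2)^{ka-1/2}}{\rho_j^{(ka)}},\qquad
S_{kj}=\sum_{i=1}^ne^{-krt_i}H_k(Y_i)\int_{s(t_i)}^{s(t_{i-1})}w_{kj}(s)\,ds .
\]
By \eqref{sol} and orthogonality, $\int_{-1}^1w_{kj}(s)\psi(s,z)^kds=e^{-(ka+j)z}$. If $\mu$
denotes the distribution of $z$, then $S_{kj}$ estimates
\begin{equation}\label{mom}
m_{kj}(\eta,\mu)=e^{k\eta}F(ka+j),\qquad F(\lambda)=\int e^{-\lambda z}\mu(dz).
\end{equation}

Suppose first that $a=p/q$ with positive integers $p,q$. The pairs $(k_0,p)$ and $(k_0+q,0)$
give the same argument of $F$, so the initial distribution cancels from a ratio. This gives
the direct estimator
\begin{equation}\label{ratio}
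\widehat\beta=\frac4{\tau(T)}\left|\frac{S_{k_0,p}}{S_{k_0+q,0}}\right|^{1/p},
\quad\text{truncated to }[\beta_-,\beta_+].
\end{equation}

If $a$ is irrational, the arguments $ka+j$ are all distinct. They become more closely spaced
as they grow, however, and $F$ is analytic. We therefore fit all of them together. Put
$\|u\|_*=\sup_{k\ge k_0,\,j\ge0}k^{-2k}e^{-j}|u_{kj}|$. Among all $\eta\in[\eta_-,\eta_+]$
and distributions $\mu$ on $[z_-,z_+]$, choose $(\widehat\eta,\widehat\mu)$ with
\begin{equation}\label{md}
\|S-m(\widehat\eta,\widehat\mu)\|_*\le\inf_{\eta,\mu}\|S-m(\eta,\mu)\|_*+n^{-1/2},
\end{equation}
and let $\widehat\beta$ correspond to $\widehat\eta$. The arrays $m(\eta,\mu)$ form a totally
bounded set, so the choice can be made measurably from a countable dense subset.

\subsection{Rates of Convergence}

Let $\|x\|$ be the distance from $x$ to the nearest integer. For irrational $a$, put
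\[
\ell_K=\max_{1\le m\le2K}\log\frac1{\|ma\|}.
\]
Dirichlet's approximation theorem gives $\ell_K\ge\log(2K)$. We have $\ell_K=O(\log K)$
exactly when $a$, or equivalently $\theta$, is not a Liouville number. This covers almost
every $\theta$ and every irrational algebraic $\theta$.

\begin{theorem}\label{main}
Consider \eqref{pow} under (A.1)--(A.3), with $r$ and $\theta>0$ known and the parameter set
of Section 3.1.
\begin{itemize}
\item[I.] If $\theta$ is rational, then $cn^{-1/2}\le\Rn\le Cn^{-1/2}$. The upper bound is
attained by \eqref{ratio}.
\item[II.] If $\theta$ is irrational, there is a $K_0$ such that, for all integers $K\ge K_0$
and $n\ge3$, the estimator \eqref{md} satisfies
\[
\sup_{\beta,Q}E|\widehat\beta-\beta|\le n^{-1/2}\exp\{C(K\ell_K+K^{-2}\log n)\}.
\]
\item[III.] If $\theta$ is irrational, there are $K_0$ and $c_0>0$ such that
\[
\Rn\ge c\,n^{-1/2}K^{K/4}\qquad\text{whenever } K\ge K_0\text{ and }K^3\ell_K\le c_0\log n .
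\]
\end{itemize}
Consequently, for every irrational $\theta$ we have $\sqrt n\,\Rn\to\infty$ and
$\Rn=n^{-1/2+o(1)}$. If $\theta$ is irrational and not a Liouville number, then for all
large $n$
\begin{equation}\label{rate}
c\,(\log n)^{1/3}(\log\log n)^{2/3}\ \le\ \log(\sqrt n\,\Rn)\ \le\
C\,(\log n)^{1/3}(\log\log n)^{2/3}.
\end{equation}
\end{theorem}

The conclusions for general irrational $\theta$ follow from II and III by letting
$n\to\infty$ and then $K\to\infty$. For \eqref{rate}, take $K$ to be the integer part of a
small multiple of $(\log n/\log\log n)^{1/3}$. The estimator itself does not depend on $K$.

The exponent $1/3$ can be read from \eqref{mono}. A combination of $K$ continuations of the
initial state reproduces the effect of a change in $\beta$ on the first $K$ moments. Normal
errors attenuate the remaining moments by a factor $e^{-cK\log K}$. The continued states are
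complex, but a change in the distribution of real initial states reproduces them to relative
accuracy $e^{-c\log n/K^2}$. These two errors balance when $K^3\log K$ has order $\log n$.

\section{Discussion}

Correcting each observation separately allows BCLS to be used with destructive sampling.
The absence of a correction for the vector field need not slow estimation down. Denominators
can be cleared, and for \eqref{pow} with rational $\theta$ two corrected integer moments
suffice. For irrational $\theta$, an exactly unbiased estimating function of the form in
Proposition~\ref{none} carries no information about $\beta$. Approximate relations among a
growing number of moments still give a nearly parametric rate. The lower bound applies to
all estimators, including those based on the likelihood, and its proof allows any
deterministic choice of times in $[0,T]$.

The results have several limitations. The upper bounds in Theorem~\ref{main} require $r$,
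$\theta$ and $\sigma$ to be known, although the lower bounds persist if $r$ or $\sigma$ is
unknown. Reactions of order below one are not covered. The additive form of the errors
matters, since under the log-normal errors of Holte's logistic example every power has an
exact correction. The constants in \eqref{rate} are not matched, and we have not determined
the exact order of the loss at Liouville numbers. All constants depend on $\theta$, so the
theorem does not say that rounding $\theta$ helps at a given sample size. Finally,
\eqref{bcls} and \eqref{ratio} are direct estimators, whereas \eqref{md} requires a search.

\section{Appendix}

\subsection*{Proof of Theorem \ref{rat}}

Put $z_{\alpha k}(t)=\int_0^tE\,g_{\alpha k}\{X(u)\}du$. The chain rule gives
\[
E\phi_\alpha\{X(t)\}=E\phi_\alpha(\xi)+z_{\alpha0}(t)+\sum_{k\ge1}\beta_kz_{\alpha k}(t).
\]
The integrands are Lipschitz in $u$, and the corrected observations are independent with
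bounded variances. Kolmogorov's inequality and (A.3) therefore give
$\max_i|Z_{\alpha k}(t_i)-z_{\alpha k}(t_i)|=O_p(n^{-1/2})$. At the true $\beta$ and
$b_\alpha=E\phi_\alpha(\xi)$, the residuals in \eqref{bcls} equal
$\phi_\alpha^\star(Y_i)-E\phi_\alpha^\star(Y_i)+O_p(n^{-1/2})$, uniformly in $i$. The
gradient of \eqref{bcls} at this point is thus $O_p(n^{-1/2})$. Its quadratic part converges
in probability to the form
\[
(b,v)\mapsto\sum_{|\alpha|\le L}\int_0^T\Big\{b_\alpha+\sum_{k\ge1}v_kz_{\alpha k}(t)\Big\}^2dt .
\]
It remains to show that this form is positive definite for large $L$.

The form vanishes exactly when $b=0$ and $E[(\nabla\phi_\alpha\cdot h_v)\{X(t)\}]=0$ for all
$t$ and $|\alpha|\le L$, where $h_v=\sum_kv_kh_k$. The subspaces of such $v$ decrease with
$L$. If none is trivial, some $v\ne0$ belongs to all of them. On the compact set in (A.1),
polynomial multiples of $D^2$ approximate any smooth function together with its gradient. So
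$E[(\nabla\phi\cdot h_v)\{X(t)\}]=0$ for all smooth $\phi$, and the distributions of $X(t)$
also solve the continuity equation for the parameter $\beta+v$.

Cut that vector field off outside a neighborhood of the compact set. For a bounded Lipschitz
field, a weakly continuous solution of the continuity equation among probability measures is
determined by its initial value \cite[Proposition 8.1.7]{AGS}. The distributions of $X(t)$
are therefore the images of $Q$ under the flow of the cut-off field. They are supported in
the compact set, so almost every trajectory stays there and solves \eqref{ode} with parameter
$\beta+v$. This contradicts the hypothesis. \qed

\subsection*{Proof of Proposition \ref{none}}

Let $\varphi$ be the $N(0,\sigma^2)$ density. For complex $x$ with $|x|\le b$ and real $y$,
$|\varphi(y-x)|\le C_b\{\varphi(y-b)+\varphi(y+b)\}$. Hence
\[
\Psi(u,z)=\iint U(t,y)\,\varphi\{y-ue^{rt}\psi(s(t),z)\}\,dy\,\Lambda(dt)
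\]
is holomorphic for $u\in\mathbb C$ and $\re z>0$. For the given parameter $\eta$, the
function $\Psi(e^\eta,\cdot)$ vanishes on an interval and hence everywhere. By \eqref{mono},
$\Psi(e^\eta\zeta^m,z)=0$ for all $m$ and $z$. The entire function $\Psi(\cdot,z)$ has
infinitely many zeros on a circle, so it is zero. \qed

\subsection*{Proof of Theorem \ref{main}}

\subsection*{I\quad Rational exponents}

The following lemma holds for every $\theta>0$.

\begin{lemma}\label{sample}
For $k\ge k_0$ and $j\ge0$, $E|S_{kj}-m_{kj}(\eta,\mu)|\le(Ck)^kn^{-1/2}$. Consequently
$E\|S-m(\eta,\mu)\|_*\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\nu=ka\ge1$. In \eqref{norm}, the first factor is at least $1/(j+1)$, the second is at
least $j+1$, and the third is at least $1/\nu$. Thus $\int w_{kj}^2\le1/\rho_j^{(\nu)}\le ka$.

By Jensen's inequality and the definition of $H_k$, $E\,H_k(Y_i)^2\le(Ck)^k$. The intervals
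$[s(t_i),s(t_{i-1})]$ have length at most $C/n$, so independence and the Cauchy--Schwarz
inequality give $\operatorname{var}S_{kj}\le(Ck)^k/n$.

The function $f_k(s)=e^{k\eta}\int\psi(s,z)^k\mu(dz)$ has Lipschitz constant at most $C^k$.
Since $E\{e^{-krt_i}H_k(Y_i)\}=f_k(s(t_i))$ and $m_{kj}=\int w_{kj}f_k$, the bias is at most
$C^k/n$. For the last assertion, bound the supremum in $\|\cdot\|_*$ by a sum.
\end{proof}

If $a=p/q$, then \eqref{mom} gives $m_{k_0,p}/m_{k_0+q,0}=e^{-q\eta}=\{\beta\tau(T)/4\}^p$.
Both moments lie in a fixed compact subset of $(0,\infty)$. The error of the truncated
estimator \eqref{ratio} is therefore at most $C$ times the sum of the errors of the two
statistics, and Lemma~\ref{sample} gives the upper bound. For the lower bound, let $Q$ be a
point mass. Two values of $\beta$ at distance $cn^{-1/2}$ then give samples with
Kullback--Leibler divergence at most one, and Le Cam's two-point bound applies.

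\subsection*{II\quad The upper bound for irrational exponents}

From now on $a$ is irrational and $\ell=\ell_K$. Since $|1-e^{2\pi\ii x}|\ge4\|x\|$,
\begin{equation}\label{sep}
|\zeta^m-\zeta^{m'}|\ge4e^{-\ell}\qquad\text{for }0<|m-m'|\le2K .
\end{equation}
We first record a windowed form of Poisson's summation formula.

\begin{lemma}\label{poisson}
Let $R,K\ge2$ be integers and $x\in\mathbb R$. For an entire function $f$, put
\[
\omega_x(\lambda)=\{1-(\lambda-x)^2/R^2\}_+^{RK},\qquad
\widehat f_m=\int_{\mathbb R}\omega_x(\lambda)f(\lambda)e^{-2\pi\ii m\lambda}d\lambda .
\]
Then $\sum_{j\in\mathbb Z}(\omega_xf)(y+j)=\sum_{m\in\mathbb Z}\widehat f_me^{2\pi\ii my}$
for all real $y$, and
\[
\sum_{|m|>K}|\widehat f_m|\le4RKe^{-RK/5}\max_{\lambda\in\mathbb C,\ |\lambda-x|\le2R}|f(\lambda)| .
\]
\end{lemma}

\begin{proof}
Normalize the maximum to be one. The polynomial defining $\omega_x$ is bounded by $5^{RK}$ on
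the disc. By Cauchy's estimate, the derivative of order $RK$ of $\omega_xf$ on $(x-R,x+R)$ is
bounded by $(RK)!\,(5/R)^{RK}\le(5K)^{RK}$. Derivatives of lower order vanish at both
endpoints, so integration by parts gives $|\widehat f_m|\le2R\{5K/(2\pi|m|)\}^{RK}$. The tail
bound follows from $5/(2\pi)<e^{-1/5}$ and $\sum_{|m|>K}(K/m)^2\le2K$. The identity is the
absolutely convergent Fourier expansion of its continuous, periodic left side.
\end{proof}

The main step is to show that the array \eqref{mom} determines $\eta$ stably.

\begin{lemma}\label{stab}
There is a $K_0$ with the following property. Let $K\ge K_0$, $N\ge1$ and
$\varepsilon\ge e^{-N}$. Let $\eta_0,\eta_1\in[\eta_-,\eta_+]$, and let $\mu_0,\mu_1$ be
distributions on $[z_-,z_+]$. If $\|m(\eta_1,\mu_1)-m(\eta_0,\mu_0)\|_*\le\varepsilon$, then
\[
|\eta_1-\eta_0|\le\varepsilon\exp\{C(K\ell+N/K^2)\}.
\]
\end{lemma}

\begin{proof}
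Replacing $N$ by $\max(N,K^3\ell)$, we may assume $N\ge K^3\ell$. Put
$R=\lceil AN/K^2\rceil$. We will choose the constant $A\ge1$ large, and then $K_0$ large in
terms of $A$. Until the last line of the proof, $C$ does not depend on $A$. With
$\mathcal K=\{k_0,\dots,k_0+4K+1\}$, these choices ensure that
\begin{equation}\label{sizes}
K\log K\le K\ell\le R\le N/6,\qquad \sqrt{NR}\le RK/\sqrt A,\qquad
ka\le R\quad(k\in\mathcal K).
\end{equation}

Let $\Delta=\eta_0-\eta_1$ and $\delta=|\Delta|$. There is nothing to prove unless
$\delta\ge\varepsilon$. Let $F_0,F_1$ be the Laplace transforms in \eqref{mom}, and put
$G=(F_1-F_0)/\delta$. Call $\lambda$ a \emph{node} if $\lambda\ge R$ and
$\lambda\in ka+\mathbb Z$ for some $k\in\mathcal K$. Such a point is $ka+j$ with
$0\le j\le\lambda$, so the hypothesis gives
\begin{equation}\label{nodes}
|F_1(\lambda)-e^{k\Delta}F_0(\lambda)|\le\varepsilon e^{CR+\lambda}.
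\end{equation}
Since $|e^{k\Delta}-1|\le\delta e^{CK}$, we also have $|G(\lambda)|\le e^{CR+\lambda}$ at
every node.

\medskip\noindent\emph{Step 1: bounding $G$ away from the nodes.}
The function $e^{-\lambda}G(\lambda)$ is entire. It is bounded by $e^{CN}$ on
$|\lambda|\le2N$, because $\delta\ge e^{-N}$. It therefore has a Taylor polynomial $P$ of
degree at most $CN$ such that
\[
|e^{-\lambda}G(\lambda)-P(\lambda)|\le1\qquad(|\lambda|\le N).
\]
In particular, $|P|\le e^{CR}$ at the nodes in $[R,N]$. We now bound $P$ between the nodes.
For equally spaced points, estimates of this kind are due to Coppersmith and Rivlin
\cite{CR}.

Let $V$ be the maximum of $|P|$ on $I=[2R,N-R]$, and let it be attained at $x$. By the
Bernstein--Walsh inequality, a polynomial of degree $d$ that is bounded by one on $[-1,1]$ is
bounded by $e^{d\sqrt{2u}}$ at complex points within distance $u$ of that interval. As $I$
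has length at least $N/2$, \eqref{sizes} lets us fix $A$ so that
\begin{equation}\label{bw}
|P(\lambda)|\le Ve^{C\sqrt{NR}}\le Ve^{RK/10}\qquad
\text{if }\operatorname{dist}(\lambda,I)\le2R .
\end{equation}
Apply Lemma~\ref{poisson} to
\[
f(\lambda)=P(\lambda)\frac{\sin\pi(\lambda-x)}{\pi(\lambda-x)},\qquad\text{and put}\quad
\Pi(y)=\sum_j(\omega_xf)(y+j).
\]
Then $|\Pi(x)|=V$. For $k\in\mathcal K$, the sum $\Pi(ka)$ involves at most $2R$ points, all
of them nodes in $[R,N]$. Hence $|\Pi(ka)|\le e^{CR}$. The sine factor is at most
$e^{2\pi R}$ on $|\lambda-x|\le2R$. By \eqref{bw} and Lemma~\ref{poisson}, $\Pi$ is therefore
uniformly within $Ve^{CR-RK/10}$ of a trigonometric polynomial of degree $K$.

Such a polynomial is determined by its values at the $2K+1$ points $ka$ with
$k_0\le k\le k_0+2K$. By \eqref{sep}, the Lagrange basis polynomials for the corresponding
points $\zeta^k$ are bounded on the unit circle by $e^{2K\ell}\le e^{2R}$. It follows that
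\[
V\le e^{CR}+Ve^{CR-RK/10}.
\]
For large $K_0$ the last term is at most $V/2$, so $V\le e^{CR}$. Using \eqref{bw} once more,
\begin{equation}\label{disc}
|G(\lambda)|\le e^{CR+RK/10}\qquad(|\lambda-2R|\le2R).
\end{equation}

\medskip\noindent\emph{Step 2: eliminating $G$.}
Now use the window $\omega=\omega_{2R}$, which is supported on $[R,3R]$. Define coefficients
$\gamma_k$ by
\[
\Gamma(u)=\sum_{k\in\mathcal K}\gamma_ku^k
=u^{k_0}(u-1)\prod_{0<|m|\le K}(u-\zeta^m)(u-e^\Delta\zeta^m).
\]
They satisfy $\sum_k|\gamma_k|\le e^{CK}$. By \eqref{nodes}, the sum
\[
\Sigma=\sum_{k\in\mathcal K}\gamma_k\sum_{j\in\mathbb Z}\omega(ka+j)
\{F_1(ka+j)-e^{k\Delta}F_0(ka+j)\}
\]
satisfies $|\Sigma|\le\varepsilon e^{CR}$. On the other hand,
$F_1-e^{k\Delta}F_0=\delta G-(e^{k\Delta}-1)F_0$, so Lemma~\ref{poisson} gives
\[
\Sigma=\sum_{m\in\mathbb Z}\Big[\delta\,\widehat G_m\,\Gamma(\zeta^m)
-(\widehat{F_0})_m\{\Gamma(e^\Delta\zeta^m)-\Gamma(\zeta^m)\}\Big].
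\]
The terms with $0<|m|\le K$ vanish by construction.

For every $m$ we have $|\Gamma(\zeta^m)|\le e^{CK}$ and
$|\Gamma(e^\Delta\zeta^m)-\Gamma(\zeta^m)|\le\delta e^{CK}$. Also $|F_0|\le1$ on the disc in
\eqref{disc}, which lies in the closed right half-plane. By \eqref{disc} and
Lemma~\ref{poisson}, the terms with $|m|>K$ contribute at most $\delta e^{CR-RK/10}$ in
absolute value.

The term with $m=0$ is $-\Gamma(e^\Delta)\int\omega F_0$. Here
$\int\omega F_0\ge e^{-3Rz_+}\int\omega\ge e^{-3Rz_+}/K$. Since
$|e^\Delta-\zeta^m|\ge e^{\Delta/2}|1-\zeta^m|$, inequality \eqref{sep} gives
$|\Gamma(e^\Delta)|\ge\delta e^{-CK-4K\ell}$. Combining these estimates,
\[
\delta e^{-CR}\le\varepsilon e^{CR}+\delta e^{CR-RK/10}.
\]
For large $K_0$ the last term is at most half of the left side. Hence
$\delta\le\varepsilon e^{CR}$, and $R\le2AN/K^2$ completes the proof.
\end{proof}

By \eqref{md}, the fitted and true arrays are within
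$\varepsilon=2\|S-m(\eta,\mu)\|_*+n^{-1/2}$ of each other. Apply Lemma~\ref{stab} with
$N=\log n$ and take expectations. Lemma~\ref{sample} gives $E\varepsilon\le Cn^{-1/2}$, which
proves II.

\subsection*{III\quad The lower bound for irrational exponents}

Start from interior values of $\beta$ and $\xi$. By continuity there are $\eta_0$,
$\delta_0\in(0,1/2]$ and an interval $J=[b,b']$, with $0<b<b'$, such that every
$(\eta,z)\in[\eta_0,\eta_0+\delta_0]\times J$ corresponds to admissible values of $\beta$ and
$\xi$. Let $\mu_0$ be uniform on $J$. We will construct a distribution $\mu_1$ on $J$ such
that $(\eta_0+\delta,\mu_0)$ and $(\eta_0,\mu_1)$ cannot be reliably distinguished. The next
lemma replaces a complex initial state by a combination of real ones.

\begin{lemma}\label{sweep}
Let $M,K\ge1$ be integers. For each $u$ with $\re u\in J$ and
$|\operatorname{Im}u|\le2\pi K$ there is a function $v_u:J\to\mathbb C$, jointly measurable
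in $u$ and its argument, with $|v_u|\le e^{CM}$ and
\[
\Big|f(u)-\int fv_u\,d\mu_0\Big|\le e^{-cM/K^2}\sup_{\re z\ge b/2}|f(z)|
\]
for every $f$ holomorphic on $\re z>0$.
\end{lemma}

\begin{proof}
We may take the supremum to be one. Write $z^\dagger=b-\bar z$ for reflection in the line
$\re z=b/2$. For $y\in[0,1)$, put
\[
z_l=b+\frac{(l-1+y)(b'-b)}M\quad(1\le l\le M),\qquad
B(z)=\prod_{l=1}^M\frac{z-z_l}{z-z_l^\dagger}.
\]
On the line, $|B|=1$ and the modulus of the kernel $(u-u^\dagger)/\{(z-u)(z-u^\dagger)\}$ has
integral $2\pi$. Integrate $f/B$ against this kernel and close the contour to the right. The
residue theorem gives
\begin{equation}\label{res}
\Big|f(u)-\sum_lb_lf(z_l)\Big|\le|B(u)|,\qquad
b_l=\frac{B(u)}{u-z_l}\cdot\frac{u-u^\dagger}{B'(z_l)(z_l-u^\dagger)} .
\end{equation}
If $u$ is one of the $z_l$, this holds by continuity.

We have $|u-z_l|^2\le|u-z_l^\dagger|^2-b^2$ and $b\le|u-z_l^\dagger|\le CK$. Hence
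$|B(u)|\le e^{-cM/K^2}$ and $|B(u)/(u-z_l)|\le1/b$. Moreover,
\[
|B'(z_l)|\ge C^{-M}\,\frac{(l-1)!\,(M-l)!}{M^{M-1}}\ge e^{-CM},
\]
so $|b_l|\le e^{CM}$. Define $v_u(z_l)=Mb_l$ and average \eqref{res} over $y$.
\end{proof}

Let $0<\delta\le\delta_0$. Let $\mathcal L_0,\dots,\mathcal L_K$ be the Lagrange basis
polynomials for the points $1,\zeta,\dots,\zeta^K$, and put
$\alpha_m=\mathcal L_m(e^\delta)-\mathcal L_m(1)$. By \eqref{sep},
$|\mathcal L_m|\le e^{K\ell}$ on the disc of radius $3$. Cauchy's estimate then gives
$\sum_m|\alpha_m|\le\delta e^{CK\ell}$. For every integer $k\ge0$,
\begin{equation}\label{lag}
\Big|\sum_{m=0}^K\alpha_m\zeta^{mk}-(e^{k\delta}-1)\Big|\le\delta C^k\,\mathbf 1_{\{k>K\}} .
\end{equation}
Indeed, the left side is the error at $e^\delta$ in interpolating $u^k$. It is zero for
$k\le K$. For $k>K$, Hermite's remainder formula on $|u|=3$ bounds it by
$3^{k+1}\prod_{m=0}^K|e^\delta-\zeta^m|\le2\delta\,3^{k+K+1}$.

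Define a real function on $J$ by
\[
v=\re\sum_{m=0}^K\alpha_m\int v_{z-2\pi\ii m}\,\mu_0(dz),
\qquad\text{so that}\quad|v|\le\delta e^{CK\ell+CM}.
\]
Apply Lemma~\ref{sweep} to $f=\psi(s,\cdot)^k$, which is real on $J$ and bounded by $C^k$ on
$\re z\ge b/2$. Together with \eqref{mono} and \eqref{lag}, it gives
\begin{equation}\label{match}
\Big|\int\psi^kv\,d\mu_0-(e^{k\delta}-1)\int\psi^kd\mu_0\Big|
\le\delta C^k(\mathbf 1_{\{k>K\}}+\kappa),\qquad\kappa=e^{CK\ell-cM/K^2},
\end{equation}
for all $s\in[-1,1]$ and $k\ge0$. The case $k=0$ shows that $\bar v=\int v\,d\mu_0$ satisfies
$|\bar v|\le\delta\kappa$.

Now take
\[
\delta=n^{-1/2}K^{K/4},\qquad M=\lceil c_1\log n\rceil .
\]
Choose $c_1$ small, then $c_0$ small, and then $K_0$ large. The conditions
$K^3\ell\le c_0\log n$ and $K\ge K_0$ force $n$ to be large and imply
\[
\delta\le\delta_0,\qquad|v|\le n^{-1/4}\le1/2,\qquad\kappa\le e^{-K\ell}\le K^{-K}.
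\]
Thus $d\mu_1=(1+v-\bar v)\,d\mu_0$ is a probability distribution on $J$.

Fix $t\in[0,T]$. Let $X$ and $X'$ be the states at time $t$ under $(\eta_0+\delta,\mu_0)$ and
$(\eta_0,\mu_1)$, and put $\bar x=EX'$. By \eqref{sol}, \eqref{match} and the binomial
theorem, the differences $d_k=E(X-\bar x)^k-E(X'-\bar x)^k$ satisfy
\[
|d_k|\le\delta C^k(\mathbf 1_{\{k>K\}}+K^{-K})\qquad(k\ge1).
\]
We finish with the moment comparison for normal mixtures used in \cite{CL,WY}. Let $f$ and
$\tilde f$ be the densities of $X+\epsilon$ and $X'+\epsilon$. The generating function of the
Hermite polynomials and Jensen's inequality give
\[
f(y)-\tilde f(y)=\varphi(y-\bar x)\sum_{k\ge1}\frac{d_kH_k(y-\bar x)}{\sigma^{2k}k!},\qquad
\tilde f(y)\ge\varphi(y-\bar x)\,e^{-\operatorname{var}(X')/(2\sigma^2)} .
\]
The $H_k$ are orthogonal for the weight $\varphi$, with squared norms $\sigma^{2k}k!$.
Therefore, for large $K_0$,
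\[
\int\frac{(f-\tilde f)^2}{\tilde f}\le C\sum_{k\ge1}\frac{d_k^2}{\sigma^{2k}k!}
\le C\delta^2\Big(\frac{C^K}{K!}+K^{-2K}\Big)\le\delta^2K^{-K/2}=\frac1n .
\]
This bound is uniform in $t$. By independence, the two distributions of $(Y_1,\dots,Y_n)$
have Kullback--Leibler divergence at most one, and hence total variation distance at most
$1/\sqrt2$. Their values of $\beta$ differ by at least $c\delta$. Le Cam's two-point bound
gives $\Rn\ge c\delta$, which proves III. \qed

\end{document}
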